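# Online Asymmetric Active Learning: The Mistake Bound by Completing One Square

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the weighted mistake bound of Zhang, Yang and Srinivasan (KDD 2016) for the Perceptron with asymmetric label queries under a budget. The existing proof, like the textbook proof for symmetric queries, follows the distance between the model and a comparator from round to round. We give a proof that tracks no such quantity. The expected weighted number of mistakes, with ties counted, is exactly the expectation of a quadratic expression in the examples used for updates. Completing one square in that expression gives the bound with its original constants. The proof uses no auxiliary lemma and treats both classes at once. It also covers zero predictions and the last round counted by the theorem, in which no query is allowed.

**Keywords:** Online Learning; Query Budget; Perceptron; Mistake Bound

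## 1. INTRODUCTION

A classifier on a data stream pays for its errors and for the labels it requests. When one class is rare, the two kinds of error also deserve different prices. Zhang, Yang and Srinivasan [10] address both issues with a Perceptron whose query probability depends on the sign of its prediction. Their main result [10, Theorem 2] shows that the two query parameters act as the costs of false positives and false negatives.

An analysis of this algorithm has to account for three things: (i) a mistake that is not queried produces no update; (ii) the two classes are sampled by different rules; and (iii) the budget runs out at a random time. The proof in [10] derives a progress inequality for each predicted class, extends both inequalities to rounds without an update, and sums them.

Our contribution is a simpler proof of the same bound. We write each prediction as a sum of inner products with earlier examples. In expectation, the cost of the unqueried mistakes then becomes the negative of the cross terms of a single square, and we complete that square. Every step before the final estimate is an equality, so we also obtain an exact formula for the expected cost.

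Section 2 reviews earlier analyses. Section 3 describes the algorithm and proves the bound. Section 4 gives two examples and compares the proofs, and Section 5 concludes.

## 2. RELATED WORK

Mistake bounds for the Perceptron [8] go back to Block [1] and Novikoff [7]. Mohri and Rostamizadeh [6] give short proofs for non-separable data. These arguments expand the squared norm of the sum of the updates, and we borrow that idea. However, they assume that every label is observed, and they discard the cross terms as nonpositive. Shalev-Shwartz and Singer [9] derive fully supervised mistake bounds from the growth of a dual objective. Proposition 1 below can be read in their framework.

The randomized query rule is due to Cesa-Bianchi, Gentile and Zaniboni [2, 3], and its analysis also appears in the book [4]. That analysis is the simplest earlier proof we know for the symmetric rule, and we take it as the baseline. Its probabilistic idea is that the query probability cancels the factor $c+|p_t|$. We use the same idea in the first equality of (3).

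For imbalanced data, Zhao and Hoi [12] combine symmetric queries with cost-sensitive updates. The paper [10] makes the queries asymmetric and runs the baseline argument once for each predicted class. Later work [11] uses both asymmetries in a second-order algorithm, with bounds of a different form. The survey [5] describes further variants.

## 3. ONLINE ACTIVE LEARNING UNDER A QUERY BUDGET

Fix examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{1,-1\}$, $t=1,\dots,T$, with Euclidean norm $\|\mathbf x_t\|\le R$. Fix also an integer budget $B>0$ and parameters $c_+,c_->0$. We write $\ell_\xi(z)=\max(0,\xi-z)$ and set $\operatorname{sign}(0)=1$.

In round $t$ the learner computes $p_t=\mathbf w_{t-1}^\top\mathbf x_t$. If it queries the label, it applies the Perceptron update

$$\mathbf w_t=\mathbf w_{t-1}+y_t\mathbf x_t\,\mathbb I(y_tp_t\le0).\tag{1}$$

The query is decided by a coin $Z_t\in\{0,1\}$ with

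$$\Pr(Z_t=1\mid Z_1,\dots,Z_{t-1})=\begin{cases}\dfrac{c_+}{c_++|p_t|}&\text{if }p_t\ge0,\\[2mm]\dfrac{c_-}{c_-+|p_t|}&\text{if }p_t<0.\end{cases}\tag{2}$$

> **Algorithm 1** (Perceptron with asymmetric queries [10])
>
> Start with $\mathbf w_0=0$ and $B_0=0$. For $t=1,\dots,T$:
>
> 1. Observe $\mathbf x_t$ and predict $\operatorname{sign}(p_t)$.
> 2. If $B_{t-1}<B$, toss $Z_t$ according to (2).
> 3. If the coin was tossed and $Z_t=1$, query $y_t$, apply (1), and set $B_t=B_{t-1}+1$. Otherwise keep the model and the counter unchanged.

As in [10], $T_B$ is the first $t$ with $B_{t-1}=B$. Let $\tau=T_B$ if this round occurs within the stream, and $\tau=T$ otherwise. The paper [10] also allows a switch to an averaged model after the prediction in round $T_B$. This changes no prediction up to $\tau$, so our results cover that option too.

### 3.1 Baseline Analysis

The symmetric rule has the following guarantee.

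**THEOREM 1** ([3, 4]; budgeted form in [10]). *Let $c_+=c_-=c$. For every $\mathbf u\in\mathbb R^d$ and $\xi>0$, with $\alpha=(c+R^2/2)/\xi$,*

$$\mathrm E\sum_{t\le\tau}\mathbb I(\operatorname{sign}(p_t)\ne y_t)\le\frac\alpha c\,\mathrm E\sum_{t\le\tau}\ell_\xi(y_t\mathbf u^\top\mathbf x_t)+\frac{\alpha^2}{2c}\|\mathbf u\|^2.$$

**Remark:** The baseline proof, reproduced in [10, Appendix A], starts from an identity for the three distances among $\mathbf u$, $\mathbf w_{t-1}$ and $\mathbf w_t$ on a queried mistake. It rescales $\mathbf u$, checks the resulting inequality on the other rounds, telescopes, and takes expectations. We do not use Theorem 1. The appendix recovers it as a special case.

### 3.2 Asymmetric Query Model

Given margins $\xi_+,\xi_->0$, attach a cost and a margin to each example according to its true label:

$$(c_t,\xi_t)=\begin{cases}(c_-,\xi_-)&\text{if }y_t=1,\\(c_+,\xi_+)&\text{if }y_t=-1.\end{cases}$$

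A false negative thus costs $c_-$, and a false positive costs $c_+$.

**THEOREM 2** ([10, Theorem 2]). *For every $\mathbf u\in\mathbb R^d$ and all $\xi_+,\xi_->0$, Algorithm 1 satisfies*

$$\mathrm E\sum_{t\le\tau}c_t\,\mathbb I(\operatorname{sign}(p_t)\ne y_t)\le\alpha\,\mathrm E\sum_{t\le\tau}\ell_{\xi_t}(y_t\mathbf u^\top\mathbf x_t)+\frac{\alpha^2}2\|\mathbf u\|^2,$$

*where $\alpha=\max\left\{\frac{c_++R^2/2}{\xi_+},\frac{c_-+R^2/2}{\xi_-}\right\}$.*

**Remark:** In [10] the hinge losses appear without an expectation. If they are summed over the whole stream, that bound follows from the one above, since they are nonnegative. If they are summed up to the random time $T_B$, the expectation is necessary, as Section 4.1 shows.

**PROOF.** The algorithm tosses no coin in round $T_B$. If that round occurs, toss $Z_{T_B}$ according to (2) anyway, without acting on it. Let

$$M=\{t\le\tau:y_tp_t\le0\},\qquad U=\{t\in M:Z_t=1\}.$$

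Every mistake up to $\tau$ lies in $M$. By (1), $p_t=\sum_{s\in U,\,s<t}y_s\mathbf x_s^\top\mathbf x_t$ for all $t\le\tau$.

The coins before round $t$ determine $p_t$ and whether $t\in M$. If $t\in M$, then $p_t$ is zero or has sign $-y_t$, so (2) puts $t$ in $U$ with conditional probability $c_t/(c_t-y_tp_t)$. Hence

$$\mathrm E\sum_{t\in M}c_t=\mathrm E\sum_{t\in U}(c_t-y_tp_t)=\mathrm E\Bigg[\sum_{t\in U}c_t-\sum_{\substack{s,t\in U\\ s<t}}y_sy_t\,\mathbf x_s^\top\mathbf x_t\Bigg].\tag{3}$$

Completing the square, we find that the bracket equals

$$\sum_{t\in U}\Big(c_t+\tfrac12\|\mathbf x_t\|^2-\alpha y_t\mathbf u^\top\mathbf x_t\Big)+\frac{\alpha^2}2\|\mathbf u\|^2-\frac12\Big\|\alpha\mathbf u-\sum_{t\in U}y_t\mathbf x_t\Big\|^2.\tag{4}$$

Since $c_t+\frac12\|\mathbf x_t\|^2\le\alpha\xi_t$, each term of the first sum is at most $\alpha\,\ell_{\xi_t}(y_t\mathbf u^\top\mathbf x_t)$. Drop the last square and extend the sum of these nonnegative losses from $U$ to all $t\le\tau$. This gives the theorem. □

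Setting $\mathbf u=0$ in (4) and substituting into (3) gives an exact formula.

**PROPOSITION 1.** *With $M$ and $U$ as above,*

$$\mathrm E\sum_{t\in M}c_t=\mathrm E\Bigg[\sum_{t\in U}\Big(c_t+\tfrac12\|\mathbf x_t\|^2\Big)-\frac12\Big\|\sum_{t\in U}y_t\mathbf x_t\Big\|^2\Bigg].$$

**Remark:** The bracket is the dual objective of a support vector machine with no bias term and margins $c_t+\frac12\|\mathbf x_t\|^2$, evaluated at the indicator vector of $U$. In the language of [9], the expected cost with ties counted *equals* the expected dual value, and Theorem 2 is an instance of weak duality. The proof does not rely on this interpretation.

## 4. EXAMPLES AND DISCUSSION

### 4.1 Examples

*The bound can be attained.* Let $\mathbf x_1,\dots,\mathbf x_T$ be orthogonal vectors of norm $R$, all labeled $-1$, and let $B\ge T$ and $c_+\ge R^2/2$. Every $p_t$ is zero, so every round is a mistake and the total cost is $Tc_+$. Choose $\xi_\pm=c_\pm+R^2/2$ and $\mathbf u=-\sum_t\mathbf x_t$. Then $\alpha=1$, and the bound is $T(c_+-R^2/2)+TR^2/2=Tc_+$.

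*The expectation on the right cannot be omitted.* Take $d=1$, $B=3$, and six examples with $x_t=1$ and labels $(1,1,1,1,-1,-1)$. Let $c_\pm=\xi_\pm=R=u=1$, so that $\alpha=3/2$. Round 1 is always queried and sets $w_1=1$. Rounds 2 to 4 leave the model unchanged, and each is queried with probability $1/2$ while budget remains.

Rounds 5 and 6 are mistakes whenever they are counted. Round 5 is counted unless rounds 2 and 3 are both queried, so it is counted with probability $3/4$. Round 6 is counted when at most one of rounds 2 to 4 is queried, which has probability $1/2$. The expected cost is therefore $5/4$.

With probability $1/4$, however, $T_B=4$ and the comparator has no hinge loss up to $T_B$. On this event the right side without its expectation equals $\alpha^2/2=9/8<5/4$.

### 4.2 Discussion of the proof

Table 1 lists the steps of the three arguments.

**Table 1: Steps used by each proof**

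| Step | Symmetric baseline | Asymmetric [10] | Section 3.2 |
|---|---|---|---|
| Algebraic identity | three distances, at each update | three distances, at each update | one completed square |
| Progress inequality for one round | one | two | none |
| Rescaling that inequality | yes | yes | no |
| Check for rounds without an update | yes | yes | no |
| Telescoping a potential | yes | yes | no |
| Converting sums from predicted to true classes | not needed | yes | no |
| Cancelling the query probability | yes | yes | yes |
| Bounding by the hinge loss and $R$ | yes | yes | yes |

The last two rows are where the hypotheses enter, and all three proofs share them. The proofs are also related algebraically, since summing the baseline's identity over the updates recovers the expansion behind (4). The simplification is that this expansion holds for any set of vectors and can be written down at once, so the round-by-round layer is unnecessary. This saving remains when $c_+=c_-$.

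The proof also settles two boundary cases that the argument in [10] passes over:

- That argument takes the model to be unchanged unless a queried prediction is wrong. Rule (1), however, also updates when $p_t=0$ and $y_t=1$. Our set $M$ includes these rounds. For a Perceptron that updates only on actual mistakes, let $M$ be the set of mistakes up to $\tau$, and the proof is unchanged.
- That argument applies (2) in round $T_B$, when the budget is already spent. The unused coin justifies this step without changing any prediction.

## 5. CONCLUSIONS

We have proved the weighted mistake bound of [10], with its original constants, from one conditional expectation and one completed square. The same computation gives the expected cost exactly when ties are counted, and it contains the classical symmetric bound as a special case.

## APPENDIX

### A. PROOF OF THEOREM 1

**PROOF.** Apply Theorem 2 with $c_+=c_-=c$ and $\xi_+=\xi_-=\xi$, and divide by $c$. □
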